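\documentclass[prl,reprint,a4paper,nofootinbib]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator\tr{Tr}
\def\id{\mathbb{I}}
\def\Gt{G^{(\tau)}}
\def\Gtbar{\bar{G}^{(\tau)}}

\begin{document}

\title{A short proof of the graph bounds for shadow tomography with limited resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of copies needed to estimate a set of Pauli observables without quantum memory is governed by a single parameter. Xu, Ye, Wang, Ko{\ss}mann, Winter and Schwonnek placed it between the reciprocals of a fractional chromatic number and a Lov\'asz number, for global as well as block-local measurements, and gave conditions under which Clifford measurements are optimal. We prove their theorem in full by elementary means. The upper bound, for any number of blocks, comes from one entrywise product of positive semidefinite matrices that equals the identity. No theory of theta bodies is needed. We also prove optimality for two-qubit blocks from scratch, replacing a classification of polytope facets by the derivative of one polynomial.
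\end{abstract}

\maketitle

{\it Introduction.---}
Anticommuting observables cannot be measured sharply on the same copy of a quantum state. Shadow tomography~\cite{Aaronson,HKP} asks how many copies are then needed to estimate all expectation values of Pauli observables $S_1,\ldots,S_v$ within error $\epsilon$. When copies are measured one at a time, Chen, Gong and Ye~\cite{CGY} showed that the answer is of order $1/(\epsilon^2\delta)$, up to a factor $\log v$, where $\delta$ is the value of a minimax problem. For Clifford measurements, $1/\delta$ is replaced by a fractional chromatic number~\cite{CGY,King}.

Xu {\it et al.}~\cite{Source}, extending their treatment of global measurements~\cite{Companion}, bounded $\delta$ by graph parameters when only the qubits within a block can be measured jointly. Their proof passes through several convex bodies. A Pauli twirl first turns $\delta$ into an optimization over the beta bodies of the blocks. These are relaxed to theta bodies by a weighted uncertainty relation~\cite{XSW,deGois,HO}. Orthogonal representations combine the theta bodies, and the duality between the theta bodies of a graph and of its complement~\cite{Knuth} evaluates the result. The application to two-qubit blocks also needs the facets of the stable set polytope of a $15$-vertex graph, which are treated class by class in Ref.~\cite{Companion}.

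In this work, we obtain the same statements without any of these steps. We write down a weight vector that witnesses the upper bound and verify it with one matrix inequality, Eq.~\eqref{eq:key}. The tools for the main theorem are the Schur product theorem and linear programming duality. The two-qubit case adds only the maximum modulus principle.

Several ingredients are borrowed. The lower bound is the fractional coloring strategy of Refs.~\cite{CGY,King,Source}, and the idea of optimizing one block at a time is from Ref.~\cite{Source}. Moment matrices of Pauli observables underlie the known uncertainty relations~\cite{deGois,HO,MH}. Multiplying a matrix for a graph with one for its complement is the Gram-matrix version of a tensor product argument of Lov\'asz~\cite{Lovasz}, and Ref.~\cite{Source} uses tensor products to combine blocks. Our contributions are the direct route through Eq.~\eqref{eq:key} and the polynomial proof for two qubits.

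\subsection*{The sample complexity parameter}

{\it Frustration graphs and their parameters.---}
The frustration graph $G$ of Pauli observables $P_1,\ldots,P_v$ has vertex set $V=\{1,\ldots,v\}$, and its edges are the anticommuting pairs. Repetitions and the identity are allowed. For weights $w\ge0$, let $\alpha(G,w)$ be the largest weight of an independent set. The graph is called $\hbar$-perfect~\cite{Companion} if
\begin{equation}\label{eq:hbar}
 \sum\nolimits_i w_i\langle P_i\rangle_\rho^2\le\alpha(G,w)
\end{equation}
for all states $\rho$ and all $w\ge0$. This property depends only on $G$~\cite{XSW}, although we only ever use Eq.~\eqref{eq:hbar} for the observables at hand.

The fractional chromatic number is
\begin{equation}\label{eq:lp}
 \chi_f(G)=\min_{t\ge0}\Big\{\sum\nolimits_I t_I:\ \sum\nolimits_{I\ni i}t_I\ge1\ \ \forall i\Big\},
\end{equation}
where $I$ runs over the independent sets. The dual program maximizes $\sum_iw_i$ subject to $w\ge0$ and $\alpha(G,w)\le1$. Rescaling $w$ into the set $\mathcal D$ of probability vectors gives
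\begin{equation}\label{eq:dual}
 1/\chi_f(G)=\min_{w\in\mathcal D}\alpha(G,w).
\end{equation}

Call a real symmetric matrix $A\succeq0$ {\it admissible} for $G$ if it has unit diagonal and $A_{il}=0$ whenever $i\ne l$ are nonadjacent in $G$. The Lov\'asz number of the complement of $G$ is
\begin{equation}\label{eq:theta}
 \vartheta(\bar G)=\max\{\lambda_{\max}(A):A\text{ admissible for }G\}.
\end{equation}
This standard form~\cite{Knuth} is the usual semidefinite program with rows and columns rescaled; see Supplemental Material (SM) Sec.~\ref{sec:A}.

{\it Measurements and the parameter $\delta$.---}
Let $S_1,\ldots,S_v$ act on $n$ qubits. For a POVM $M$ with nonzero effects $F_s$, put
\begin{equation}\label{eq:f}
 f_i(M)=\sum_s\frac{\tr F_s}{2^n}\,\langle S_i\rangle^2_{\rho_s},
 \qquad \rho_s=\frac{F_s}{\tr F_s}.
\end{equation}
Let $\tau$ be a partition of the qubits into $k$ blocks, and let $\mathcal M_\tau$ consist of the tensor products of POVMs on these blocks. The sample complexity parameter~\cite{CGY,Source} is
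\begin{equation}\label{eq:delta}
 \delta_\tau=\min_{w\in\mathcal D}\ \sup_{M\in\mathcal M_\tau}\ \sum\nolimits_i w_if_i(M).
\end{equation}
For $k=1$ we write $\delta$. A strategy is a random choice of $M\in\mathcal M_\tau$. Averaging over a minimizing $w$ shows that every strategy has $\min_i\mathbb E f_i(M)\le\delta_\tau$, and a strategy is {\it optimal} if equality holds.

\begin{theorem}[\cite{Companion,Source}]\label{thm:global}
If $G$ is the frustration graph of $\{S_i\}$, then $1/\chi_f(G)\le\delta\le1/\vartheta(\bar G)$. For $\hbar$-perfect $G$, we have $\delta=1/\chi_f(G)$, and some optimal strategy uses only Clifford measurements.
\end{theorem}

This is the case $k=1$ of the next theorem, which we prove directly.

\subsection*{Bounds for block-local measurements}

Write $S_i=\bigotimes_{j=1}^kS_{i,j}$ along the blocks. Let $G_j$ be the frustration graph of $\{S_{i,j}\}_i$, and let $\Gt$ be the graph on $V$ whose edge set is the union of those of $G_1,\ldots,G_k$.

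\begin{theorem}[\cite{Source}]\label{thm:local}
For every partition $\tau$,
\begin{equation}\label{eq:main}
 1/\chi_f(\Gt)\le\delta_\tau\le1/\vartheta(\Gtbar).
\end{equation}
If every $G_j$ is $\hbar$-perfect, or if $\Gt$ is perfect, then $\delta_\tau=1/\chi_f(\Gt)$, and some optimal strategy uses only block-local Clifford measurements.
\end{theorem}

\begin{proof}
Abbreviate $\chi_f=\chi_f(\Gt)$ and $\vartheta=\vartheta(\Gtbar)$.

{\it Lower bound.}
If $I$ is independent in $\Gt$, then in each block the observables $\{S_{i,j}\}_{i\in I}$ commute, so a Clifford unitary diagonalizes them~\cite{Gottesman}. The measurement $M_I$ in the resulting product basis has $f_i(M_I)=1$ for $i\in I$. Choose $M_I$ with probability $t_I/\chi_f$, where $t$ solves Eq.~\eqref{eq:lp}. This strategy has $\mathbb Ef_i\ge1/\chi_f$ for every $i$. Hence $\delta_\tau\ge1/\chi_f$, and the strategy is optimal whenever equality holds.

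For $M\in\mathcal M_\tau$, Eq.~\eqref{eq:f} is an average over product states. To bound $\delta_\tau$ from above, it therefore suffices to bound $\sum_iw_i\langle S_i\rangle_\rho^2$ for one $w\in\mathcal D$ and all $\rho=\rho_1\otimes\cdots\otimes\rho_k$. Given such a state, let $x_j\in\mathbb R^v$ have entries $x_{j,i}=\langle S_{i,j}\rangle_{\rho_j}$, so that $\langle S_i\rangle_\rho=\prod_jx_{j,i}$.

{\it Upper bound.}
Let $A$ attain the maximum in Eq.~\eqref{eq:theta} for $\Gt$, and let $u$ be a real unit eigenvector for the eigenvalue $\vartheta$. Then $A\succeq\vartheta uu^T$. Take $w_i=u_i^2$. For each block, define the real symmetric matrix
\begin{equation}
 (\Gamma_j)_{il}=\tfrac12\langle S_{i,j}S_{l,j}+S_{l,j}S_{i,j}\rangle_{\rho_j}.
\end{equation}
We have $\Gamma_j\succeq x_jx_j^T$, since $c^T(\Gamma_j-x_jx_j^T)c$ is the variance of $\sum_ic_iS_{i,j}$ for real $c$.

The matrices $A,\Gamma_1,\ldots,\Gamma_k$ have unit diagonal. At each off-diagonal position one of them vanishes: $\Gamma_j$ on the edges of $G_j$, and $A$ on all remaining pairs. Their entrywise product is thus the identity. By the Schur product theorem,\footnote{If $X,Y\succeq0$, then the entrywise product satisfies $X\circ Y\succeq0$~\cite{HJ}. Hence $X\succeq X'\succeq0$ and $Y\succeq Y'\succeq0$ imply $X\circ Y\succeq X'\circ Y\succeq X'\circ Y'\succeq 0$.}
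\begin{equation}\label{eq:key}
 \id=A\circ\Gamma_1\circ\cdots\circ\Gamma_k\ \succeq\ \vartheta\,yy^T,
\end{equation}
where $y=u\circ x_1\circ\cdots\circ x_k$. Comparing largest eigenvalues gives $\sum_iw_i\langle S_i\rangle_\rho^2=\|y\|^2\le1/\vartheta$.

{\it Tightness.}
Suppose that every $G_j$ is $\hbar$-perfect, and let $w\ge0$. Start from $I_0=V$. For $j=1,\ldots,k$, apply Eq.~\eqref{eq:hbar} to block $j$, with weights $w_i\prod_{m>j}x_{m,i}^2$ on $I_{j-1}$ and zero elsewhere. This gives a set $I_j\subseteq I_{j-1}$, independent in $G_j$, with
\begin{equation}
 \sum_{i\in I_{j-1}}w_i\prod_{m\ge j}x_{m,i}^2\ \le\ \sum_{i\in I_j}w_i\prod_{m>j}x_{m,i}^2 .
\end{equation}
The set $I_k$ is independent in every $G_j$, so chaining these inequalities yields
\begin{equation}
 \sum\nolimits_iw_i\langle S_i\rangle_\rho^2\le\sum\nolimits_{i\in I_k}w_i\le\alpha(\Gt,w).
\end{equation}
By Eq.~\eqref{eq:dual}, $\delta_\tau\le1/\chi_f$.

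If instead $\Gt$ is perfect, it has a clique $K$ with $|K|=\chi(\Gt)\ge\chi_f$. The matrix that is $1$ on $K\times K$ and on the diagonal, and $0$ elsewhere, is admissible. Hence $\vartheta\ge|K|\ge\chi_f$, and the two bounds meet.
\end{proof}

\begin{corollary}[\cite{Source}]\label{cor:two}
If no block has more than two qubits, then $\delta_\tau=1/\chi_f(\Gt)$, and some optimal strategy uses only block-local Clifford measurements.
\end{corollary}

What is needed here is Eq.~\eqref{eq:hbar} for two qubits, which we prove in SM Sec.~\ref{sec:B}. The idea is to put the weights into exponents. For a pure state and integer weights, consider
\begin{equation}
 p(z)=\tr\Big[\Big(\sum\nolimits_{P\ne\id}z^{w_P}\langle P\rangle P\Big)^3\Big].
\end{equation}
Then $p'(1)/p(1)$ is the left side of Eq.~\eqref{eq:hbar}. Only commuting triples survive the trace, so the degree of $p$ is at most the right side. Finally, $|p|$ attains its maximum over the unit circle at $z=1$, which forces $p'(1)/p(1)\le\deg p$.

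\subsection*{Cost of the optimal strategy}

The measurements $M_I$ give an explicit number of copies. Take a basic optimal solution $t$ of Eq.~\eqref{eq:lp} for $\Gt$, which has at most $v$ nonzero entries. Let $L=\lceil2\epsilon^{-2}\ln(2v/\eta)\rceil$ and perform $M_I$ on $\lceil t_IL\rceil$ copies. This uses at most $\chi_f(\Gt)L+v$ copies and measures each $S_i$ sharply at least $L$ times. By Hoeffding's inequality and a union bound, all sample means are within $\epsilon$ of the true values with probability at least $1-\eta$. In the equality cases above, and for constant $\eta$, the leading term matches the lower bound $\Omega(1/(\epsilon^2\delta_\tau))$ of Ref.~\cite[Theorem~1]{CGY} up to the logarithm.

{\it Conclusion and outlook.---}
The Lov\'asz bound for memoryless Pauli shadow tomography follows from the nonnegativity of variances and one entrywise product. The argument is the same for one block as for many, and it supplies explicit witnessing weights. The optimality of two-qubit Clifford measurements follows from a degree count that treats all weights at once. It would be interesting to find similar polynomials for other $\hbar$-perfect graphs, especially those whose stable set polytopes have no convenient description.

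\onecolumngrid
\setcounter{secnumdepth}{4}
\renewcommand\thesection{\Alph{section}}
\section*{Supplemental Material}

In Sec.~\ref{sec:A} we match Eq.~\eqref{eq:theta} with the usual program for the Lov\'asz number. In Sec.~\ref{sec:B} we prove the two-qubit inequality and Corollary~\ref{cor:two}.

\section{The eigenvalue form of the Lov\'asz number}
\label{sec:A}

The usual program for $\vartheta(\bar G)$ maximizes $\sum_{i,l}B_{il}$ over real $B\succeq0$ with $\tr B=1$ and $B_{il}=0$ for distinct $i,l$ nonadjacent in $G$~\cite{Lovasz}. If $A$ is admissible and $u$ is a real unit vector, then $B_{il}=u_iA_{il}u_l$ is feasible and has value $u^TAu$. Every feasible $B$ arises in this way with $u_i=\sqrt{B_{ii}}$. (If $u_i=0$, row and column $i$ of $B$ vanish, and we take those of $A$ from the identity matrix.) Maximizing $u^TAu$ over $u$ and $A$ gives Eq.~\eqref{eq:theta}.

\section{Two-qubit measurement scenario}
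\label{sec:B}

The following statement is due to Ref.~\cite{Companion}. Its graph is the line graph of $K_6$, so the facets used there can also be read off from Edmonds' matching polytope theorem~\cite{Edmonds}. Ref.~\cite{Sierant} takes that route for a related inequality. The proof below needs no description of the polytope.

\begin{lemma}\label{lem:two}
Give each of the $15$ two-qubit Pauli observables $P\ne\id$ a weight $w_P\ge0$, and let $\alpha$ be the largest weight of a pairwise commuting subset. Then $\sum_Pw_P\langle P\rangle_\rho^2\le\alpha$ for every state $\rho$.
\end{lemma}

\begin{proof}
By convexity we may take $\rho$ pure. By continuity and scaling we may take the weights to be positive integers. Put
\begin{equation}
 H(z)=\sum\nolimits_Pz^{w_P}\langle P\rangle_\rho\,P,\qquad p(z)=\tr\big[H(z)^3\big].
\end{equation}

\noindent{\it Value and derivative at $z=1$.}\enspace
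The matrix $H(1)=4\rho-\id$ has eigenvalues $3,-1,-1,-1$ and square $8\rho+\id$. Therefore
\begin{equation}\label{eq:derivative}
 p(1)=24,\qquad p'(1)=3\tr\big[(8\rho+\id)H'(1)\big]=24\sum\nolimits_Pw_P\langle P\rangle_\rho^2 .
\end{equation}

\noindent{\it Degree.}\enspace
An ordered triple $(P,Q,R)$ contributes $z^{w_P+w_Q+w_R}\langle P\rangle\langle Q\rangle\langle R\rangle\tr(PQR)$ to $p$. If two members coincide, the trace is that of the third and vanishes. If two members anticommute, exchanging them reverses the sign of the trace, so the orderings of the triple cancel in pairs. Only triples of distinct, pairwise commuting observables remain. Thus $\deg p\le\alpha$.

\smallskip
\noindent{\it Bound on the unit circle.}\enspace
For $|z|=1$, orthogonality of the Pauli observables gives $\tr[H(z)^\dagger H(z)]=\tr[H(1)^2]=12$. Bringing $H(z)$ to triangular form by a unitary shows that its eigenvalues obey $\sum_i|\lambda_i|^2\le12$. They also sum to zero. With $a=\lambda_1+\lambda_2$, $b=\lambda_1+\lambda_3$ and $c=\lambda_1+\lambda_4$, they are therefore
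\begin{equation}
 \tfrac12(a+b+c),\quad\tfrac12(a-b-c),\quad\tfrac12(-a+b-c),\quad\tfrac12(-a-b+c).
\end{equation}
Expanding gives $\sum_i|\lambda_i|^2=|a|^2+|b|^2+|c|^2$ and $p(z)=\sum_i\lambda_i^3=3abc$. By the inequality of arithmetic and geometric means, $|p(z)|\le3\,(12/3)^{3/2}=24$.

\smallskip
\noindent{\it Conclusion.}\enspace
The last step is a special case of Bernstein's inequality for polynomials. Since $\deg p\le\alpha$, the function $z^\alpha p(1/z)$ is a polynomial. Its modulus is at most $24$ on the unit circle, hence on the unit disc by the maximum modulus principle. For real $r\ge1$ the number $p(r)$ is real, and we obtain $p(r)\le24r^\alpha$, with equality at $r=1$. Comparing derivatives at $r=1$ gives $p'(1)\le24\alpha$. By Eq.~\eqref{eq:derivative}, this is the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Lemma~\ref{lem:two} gives Eq.~\eqref{eq:hbar} for every list of two-qubit Pauli observables. Indeed, absent observables get weight zero, repeated ones are merged by adding their weights, and the weight of the identity adds to both sides. A one-qubit block is covered by adjoining an idle qubit. So Eq.~\eqref{eq:hbar} holds in every block, and Theorem~\ref{thm:local} applies.
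\end{proof}

\end{document}
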